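# A Short Convergence Proof for Projected Distributed Optimisation with Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main convergence theorem of Li, Dong, Liang and Ding on surrogate-based distributed optimisation. The setting is that of their proof: smooth convex local costs, compact convex local sets with a common point, and a connected undirected graph. A one-line differentiation shows that a residual of their projected algorithm never increases. If an equilibrium exists, as the original proof presupposes, convergence to an optimal solution follows in a few more lines. No invariance principle, Karush–Kuhn–Tucker theorem or upper bound on the dual gain is needed. The same residual handles problems with no equilibrium, which the original statement allows but its proof does not cover. In that case the decisions approach the optimal set, and hence converge whenever the optimum is unique. An example shows that convexity of the penalised surrogates cannot be omitted.

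*Key words:* Distributed optimisation, projected primal-dual dynamics, gap function, constraint qualification, surrogate models.

## 1 Introduction

Projected primal-dual dynamics allow a network to minimise a sum of private costs over private constraint sets by communication between neighbours. Li, Dong, Liang and Ding [1] apply such dynamics to surrogates of expensive black-box functions. Their main convergence result, [1, Theorem 5], says that the dynamics solve the surrogate problem if the dual gain $\tau$ is below the reciprocal of the largest Laplacian eigenvalue. The proof assumes convexity of the penalised surrogates, fixes an equilibrium, and differentiates a three-part Lyapunov function centred there.

Related Lyapunov arguments appear in [2, 3]. In particular, Zeng, Yi and Hong [3] combine the augmented Lagrangian with a squared distance for a tangent-cone version of the dynamics. They obtain an equilibrium by requiring the local sets to share an interior point. Another established technique, used for projection neural networks [4, 5], adds a squared distance to Fukushima's regularised gap function [6]. Both techniques start from an equilibrium, whose existence the hypotheses of [1] do not guarantee.

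Problems without Lagrange multipliers have been studied for other algorithms. Malitsky [7, Theorem 1(iii)] treats averaged iterates of the primal-dual hybrid gradient method. Ryu, Liu and Yin [8, Lemma 5] obtain the optimal value on average and along a subsequence for Douglas–Rachford splitting. Andrews, Carpentier and Taylor [9] treat the iterates themselves for augmented Lagrangian methods, which solve an inner minimisation problem at each step.

The present proof rests on one residual, defined without reference to an equilibrium. Lemma 2 and Theorem 1 replace Theorems 4 and 5 of [1] in the setting of the original proof, for every $\tau>0$. The Lyapunov function in Theorem 1 is of the known gap-plus-distance type. The saving comes from differentiating the gap directly and replacing the invariance argument by a single integration. Theorem 2 then removes the need for an equilibrium. We know of no earlier proof of that result for these dynamics. No result of [1] is used.

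Section 2 collects two standard facts, and Section 3 states the problem. The proofs are in Section 4, two examples follow in Section 5, and Section 6 concludes.

*Notation:* The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the associated vector or operator norm. Stacked vectors are written $\operatorname{col}(\cdot)$, and $\otimes$ is the Kronecker product. The letter $C$ denotes positive constants that depend only on the problem, the gain and the initial state.

## 2 Preliminaries

### 2.1 Graph Theory

Consider an undirected graph on $N$ vertices, with adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. The matrix $L=\mathcal L\otimes I_n$ is symmetric and positive semidefinite, so $\|Lz\|^2\le\|L\|\langle z,Lz\rangle$. If the graph is connected, $Lz=0$ holds exactly when the $N$ blocks of $z$ agree.

### 2.2 Mathematical Background

**Lemma 1 ([10])** *The Euclidean projection $\mathcal P_K$ onto a nonempty closed convex set $K$ is $1$-Lipschitz, and*

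$$
\langle w-\mathcal P_K(w),\,z-\mathcal P_K(w)\rangle\le0\qquad\text{for all } w \text{ and all } z\in K. \tag{1}
$$

## 3 Problem Formulation

Agent $i$ has a compact convex set $\Omega_i\subset\mathbb R^n$ and a cost $\bar f_i$, and $\bigcap_i\Omega_i\ne\emptyset$. In [1], $\bar f_i$ is the current surrogate plus a sampling penalty. Put $x=\operatorname{col}(x_1,\dots,x_N)$, $K=\Omega_1\times\dots\times\Omega_N$ and $f(x)=\sum_i\bar f_i(x_i)$. Problem (35) of [1] is

$$
\min_{x\in K} f(x)\quad\text{s.t.}\quad Lx=0. \tag{2}
$$

Denote its optimal value by $f^*$ and its set of optimal solutions by $S$. Algorithm (36) of [1] is

$$
\begin{aligned}
\dot x_i&=\mathcal P_{\Omega_i}\Big[x_i-\nabla\bar f_i(x_i)-\sum_j a_{ij}(x_i-x_j)-\sum_j a_{ij}(\lambda_i-\lambda_j)\Big]-x_i,\\
\dot\lambda_i&=\tau\sum_j a_{ij}(x_i-x_j).
\end{aligned}
$$

With $u=Lx$ and $g=\nabla f(x)+Lx+L\lambda$, its stacked form is

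$$
\dot x=y-x,\qquad y=\mathcal P_K(x-g),\qquad \dot\lambda=\tau u. \tag{3}
$$

**Assumption 1** *The graph is undirected and connected.*

**Assumption 2** *Each $\bar f_i$ is convex on a closed convex set containing $\Omega_i$ and $x_i(0)$, and has a locally Lipschitz gradient on a neighbourhood of that set.*

**Remark 1** Assumption 2 and inequality (7) of [1] concern the black-box functions, and their role is to provide smooth convex surrogates. The proof of [1, Theorem 5] explicitly assumes, just after its equation (41), that the penalised sum $f$ is convex. Our Assumption 2 places smoothness and convexity directly on the costs that enter the algorithm. Strong convexity is not required. If convexity of these costs is dropped, the theorem is false (Section 5.2).

Under Assumption 2 the vector field of (3) is locally Lipschitz, and

$$
x(t)=e^{-t}x(0)+\int_0^te^{s-t}y(s)\,ds. \tag{4}
$$

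Thus $x(t)$ stays in the compact convex hull of $K\cup\{x(0)\}$, and $\lambda(t)=O(1+t)$. The solution therefore exists uniquely for all $t\ge0$, and $x(t)$ remains in $K$ if it starts there.

## 4 Main Results

We first take $x(0)\in K$. Section 4.3 removes this restriction.

### 4.1 A Monotone Residual and the Convergence Proof

The vector $g$ is the gradient in $x$ of the augmented Lagrangian

$$
H(x,\lambda)=f(x)+\tfrac12\langle x,Lx\rangle+\langle\lambda,Lx\rangle .
$$

Along a solution, put $h=H(x,\lambda)$ and $\nu=x-g-y=-g-\dot x$. Inequality (1) becomes

$$
\langle\nu,z-y\rangle\le0\qquad\text{for all } z\in K. \tag{5}
$$

Define the residual $R$ by

$$
q=\langle\nu,\dot x\rangle,\qquad R=q+\tfrac12\|\dot x\|^2+\tfrac\tau2\|u\|^2 . \tag{6}
$$

Taking $z=x$ in (5) gives $q\ge0$, so all three terms of $R$ are nonnegative.

**Lemma 2** *Let Assumptions 1 and 2 hold, with $\tau>0$ and $x(0)\in K$. Then $R$ is locally Lipschitz, and*

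$$
\dot R\le-q-\langle\dot x,L\dot x\rangle\le 0\quad\text{almost everywhere}, \tag{7}
$$

$$
h-H(z,\lambda)\le\langle g,x-z\rangle\le q-\langle\dot x,x-z\rangle\quad\text{for all } z\in K, \tag{8}
$$

$$
R+\dot h\le\tfrac{3\tau}2\|u\|^2 . \tag{9}
$$

*Proof:* The functions $\nabla f(x)$, $g$, $y$, $\dot x$ and $\nu$ are locally Lipschitz in time, hence differentiable almost everywhere. By (5), the function $s\mapsto\langle\nu(t),y(s)\rangle$ is maximal at $s=t$. Therefore $\langle\nu,\dot y\rangle=0$, that is, $\langle\nu,\ddot x\rangle=-q$. Since $\dot\nu+\ddot x=-\dot g=-\frac{d}{dt}\nabla f(x)-L\dot x-\tau Lu$, we obtain

$$
\dot R=\langle\nu,\ddot x\rangle+\langle\dot\nu+\ddot x+\tau Lu,\dot x\rangle
=-q-\langle\dot x,L\dot x\rangle-\Big\langle\frac{d}{dt}\nabla f(x),\dot x\Big\rangle .
$$

The last inner product is nonnegative because $\nabla f$ is monotone. This proves (7).

The first inequality in (8) is convexity of $H(\cdot,\lambda)$. The second is (5), because $\langle g,x-z\rangle=\langle\nu,z-y\rangle+q-\langle\dot x,x-z\rangle$.

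Finally, $\dot h=\langle g,\dot x\rangle+\tau\|u\|^2=-q-\|\dot x\|^2+\tau\|u\|^2$. Adding $R$ gives (9). ∎

**Theorem 1** *Let Assumptions 1 and 2 hold, with $\tau>0$ and $x(0)\in K$. If (3) has an equilibrium, then $(x(t),\lambda(t))$ converges to an equilibrium, and the limit of $x(t)$ solves (2).*

*Proof:* Let $(z,\mu)$ be any equilibrium, and put $g^*=\nabla f(z)+L\mu$. Then $z\in K$, $Lz=0$, and (1) gives $\langle g^*,w-z\rangle\ge0$ for all $w\in K$. For feasible $w$, convexity yields $f(w)-f(z)\ge\langle g^*,w-z\rangle\ge0$. Hence $z\in S$.

Let $V=R+\frac12\|x-z\|^2+\frac1{2\tau}\|\lambda-\mu\|^2$. By (7), (8) and monotonicity of $\nabla f$,

$$
\dot V\le-\langle g,x-z\rangle+\langle\lambda-\mu,u\rangle
\le-\langle g^*,x-z\rangle-\langle x,Lx\rangle
\le-\langle x,Lx\rangle . \tag{10}
$$

So $\lambda$ and $h$ are bounded, and $\int_0^\infty\|u\|^2dt<\infty$. Integrating (9) gives $\int_0^\infty R\,dt<\infty$, and since $R$ is nonincreasing, $R\to0$. Thus $\dot x\to0$ and $\dot\lambda\to0$, so every limit point of the bounded trajectory is an equilibrium.

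Now choose $(z,\mu)$ to be such a limit point. Then $V$ is nonincreasing and tends to zero along a sequence of times. Hence $V\to0$. ∎

**Remark 2** For $x(0)\in K$, this completes the proof in the setting used in [1]. The three-part Lyapunov function and its rearrangement in [1, (40)–(50)] are replaced by Lemma 2 and the line (10). The bound $\tau<1/\|L\|$ enters that calculation twice, to control the signs of $\tau^{-1}I-L$ and $L-\tau L^2$. Neither matrix occurs here.

**Remark 3** The quantity $q+\frac12\|\dot x\|^2$ equals $\max_{z\in K}\{\langle g,x-z\rangle-\frac12\|x-z\|^2\}$, which is Fukushima's gap function [6]. Adding a squared distance to it follows the projection network literature [4, 5]. The formula for $\dot h$ has a counterpart in [3, Lemma 4.4(ii)]. Recentring at a limit point is a standard device, also used in [3].

### 4.2 Convergence without an Equilibrium

Without an equilibrium, $\lambda$ may be unbounded. The term to control is then $\langle\lambda,u\rangle$, and Lemma 2 suffices for this too.

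**Theorem 2** *Let Assumptions 1 and 2 hold, with $\tau>0$ and $x(0)\in K$. Then, as $t\to\infty$,*

$$
\|Lx(t)\|=O(t^{-1/2}),\qquad f(x(t))\to f^*,\qquad \operatorname{dist}(x(t),S)\to0 .
$$

*Proof:* *Step 1: bounds on $h$.* We have $q\le R\le R(0)$ and $\|\dot x\|\le\sqrt{2R}$, and $K$ is bounded. So (8) gives

$$
h\le H(z,\lambda)+C\sqrt R\qquad\text{for all } z\in K. \tag{11}
$$

Taking $z\in S$ yields

$$
f(x)+\langle\lambda,u\rangle\le h\le f^*+C\sqrt R,
\qquad\text{where}\quad\langle\lambda,u\rangle=\frac1{2\tau}\frac d{dt}\|\lambda\|^2 . \tag{12}
$$

Since $f(x)$ is bounded, $\|\lambda(t)\|^2\le Ct$ for $t\ge1$. Put $\rho(t)=tR(t)$. Using $\|u\|\le C\sqrt R$, we get

$$
-C\big(1+\sqrt{\rho(t)}\big)\le h(t)\le C\qquad (t\ge1). \tag{13}
$$

*Step 2: $\rho$ is bounded.* Let $s<t$. Apply (11) at time $s$, with the later state $z=x(t)$ as the test point. Because $H(x(t),\lambda(s))=h(t)-\langle\lambda(t)-\lambda(s),u(t)\rangle$, this gives

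$$
\tau\int_s^t\langle u(r),u(t)\rangle\,dr\le h(t)-h(s)+C\sqrt{R(s)} .
$$

By (7), $\|\dot u\|^2\le-\|L\|\dot R$. The Cauchy–Schwarz inequality therefore gives, for $s\le r\le t$,

$$
\|u(r)\|^2-2\langle u(r),u(t)\rangle\le\|u(r)-u(t)\|^2\le\|L\|(t-s)\big(R(s)-R(t)\big).
$$

Integrating (9) and inserting these two bounds,

$$
\int_s^tR\,dr\le2\big(h(t)-h(s)\big)+C\sqrt{R(s)}+C(t-s)^2\big(R(s)-R(t)\big). \tag{14}
$$

For $T\ge1$, divide $[T,2T]$ into $m$ equal intervals and sum (14) over them. The differences telescope and $R$ is nonincreasing, so

$$
TR(2T)\le2\big(h(2T)-h(T)\big)+Cm\sqrt{R(T)}+C\frac{T^2}{m^2}R(T). \tag{15}
$$

By (13), there is a constant $C_1$, independent of $m$ and $T$, such that

$$
\rho(2T)\le C_1\Big[1+\Big(1+\frac m{\sqrt T}\Big)\sqrt{\rho(T)}+\frac T{m^2}\rho(T)\Big].
$$

Choose $m=\lceil2\sqrt{C_1T}\,\rceil$. The coefficient of $\rho(T)$ is then at most $1/4$, and $m/\sqrt T$ is bounded. Since $C\sqrt\rho\le C^2+\rho/4$, it follows that

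$$
\rho(2T)\le C+\tfrac12\rho(T)\qquad(T\ge1).
$$

As $\rho$ is bounded on $[1,2]$, induction shows that it is bounded on $[1,\infty)$. Thus $R=O(1/t)$ and $\|u\|=O(t^{-1/2})$.

*Step 3: optimality.* Every limit point of $x(t)$ is now feasible, so $\liminf f(x)\ge f^*$ by compactness. By (12), $\limsup\frac d{dt}\|\lambda\|^2\le0$, which gives $\|\lambda\|=o(t^{1/2})$. Hence $\langle\lambda,u\rangle\to0$, and (12) gives $\limsup f(x)\le f^*$. So $f(x)\to f^*$, and every limit point of $x(t)$ lies in $S$. ∎

The use of compactness in Step 3 to improve an $O$-bound to an $o$-bound parallels the proof of [7, Theorem 1(iii)]. Step 2 is what gives a conclusion for $x(t)$ itself, without averaging.

### 4.3 Arbitrary Initial States

The following statement contains Theorem 5 of [1], read with the convexity that its proof assumes.

**Corollary 1** *Under Assumptions 1 and 2, Theorems 1 and 2 hold for every $\tau>0$ without the condition $x(0)\in K$. In particular, $x(t)$ approaches the optimal set of (2). It converges to a single optimal solution if the optimum is unique or if (3) has an equilibrium.*

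*Proof:* Let $d=\operatorname{dist}(x(0),K)$. By (4), $\operatorname{dist}(x(t),K)\le de^{-t}$, so all limit points of $x(t)$ lie in $K$. Since $\nu(t)=O(1+t)$, there is $b\ge0$ such that

$$
de^{-t}\|\nu(t)\|\le\varepsilon(t):=be^{-t/2}.
$$

By (5), $\langle\nu(t),z-y(t)\rangle\le\varepsilon(t)$ both for $z\in K$ and for $z=x(t')$ with $t'\ge t$. These points form a bounded set and include all test points used in (8) and (11).

Replace $q$ by $q+\varepsilon$ and $R$ by $R+2\varepsilon$. Then $q\ge0$ and $R\ge q+\frac12\|\dot x\|^2+\frac\tau2\|u\|^2$. Inequality (7) is preserved because $2\dot\varepsilon=-\varepsilon$, and (8) holds at all the test points just listed. The right-hand side of (9) gains the term $2\varepsilon$, whose integral over $[0,\infty)$ is $4b$.

In the proof of Theorem 2, this adds at most $4b$ to the right-hand side of (15), which is absorbed in $C_1$. In the proof of Theorem 1, we now have $\langle g^*,x-z\rangle\ge-\|g^*\|de^{-t}$. Adding $\|g^*\|de^{-t}$ to $V$ restores $\dot V\le-\langle x,Lx\rangle$, and integrating (9) still gives $\int_0^\infty R\,dt<\infty$. All other steps are unchanged. ∎

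**Remark 4** These results concern one surrogate problem, as does [1, Theorem 5]. We do not claim the statement on the outer sampling loop in [1, Corollary 1]. That corollary derives convergence of the sample sequence from its density in $\bigcap_i\Omega_i$, and the two properties are incompatible unless this set is a single point. What density does imply, by continuity, is that the best objective value among the feasible samples tends to the optimum.

## 5 Examples

Both examples use two agents joined by one edge.

### 5.1 A Problem with No Equilibrium

Let $\Omega_1,\Omega_2\subset\mathbb R^2$ be the closed unit discs centred at $(0,1)$ and $(0,-1)$, and let $\bar f_i(x_i)=\|x_i-(1,0)\|^2$. These costs are smooth and strongly convex. The only feasible point is $x_1=x_2=0$.

At an equilibrium, each block of $g$ would be normal to its disc at the origin, and hence vertical. But the blocks of $L\lambda$ sum to zero, so the blocks of $g$ sum to $(-4,0)$. No equilibrium exists, and the Lyapunov function of [1] cannot be defined. Corollary 1 nevertheless gives $x_1(t),x_2(t)\to0$.

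### 5.2 Failure without Convexity

Let $\Omega_i=[-1,1]$, and let both black-box functions be $\xi^2-2$. They satisfy Assumption 2 and inequality (7) of [1] with $\alpha=1$ and $\beta=4$. With samples at $\pm1$ and Gaussian parameter $1$, the surrogate of [1, (17)] is

$$
\hat f(\xi)=-\frac{e^{-(\xi-1)^2}+e^{-(\xi+1)^2}}{1+e^{-4}} .
$$

Take the exclusion radius and the penalty weight in [1, (28), (34)] both equal to $1/2$. The weighted penalty vanishes on $[-1/2,1/2]$ and is at most $1/4$ at $\xi=1$. Hence

$$
\bar f_i'(0)=0,\qquad \bar f_i(1)\le-\frac34<-\frac{2e^{-1}}{1+e^{-4}}=\bar f_i(0).
$$

So $(x,\lambda)=(0,0)$ is a non-optimal equilibrium for every $\tau>0$. Convexity of the black-box functions therefore cannot replace convexity of the penalised surrogates.

## 6 Conclusion

For smooth convex costs on intersecting compact convex sets and a connected undirected graph, the convergence theorem of [1] follows from one monotone residual, for every positive dual gain. If an equilibrium exists, the whole state converges and the limiting decision is optimal. Otherwise the decisions still approach the optimal set. Convergence to a single point is not asserted when there is no equilibrium and the optimum is not unique.
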